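\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Finite sample channel estimation under digital interference of unlimited power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with $p$ taps is estimated from a random BPSK training sequence while another digital transmitter interferes through an unknown FIR channel. The number of samples that least squares needs grows in proportion to the power of the interferer. We show that this dependence can be removed. We give a finite sample $L_\infty$ bound that holds uniformly over all interfering channels and symbols, whether or not the symbols can be decoded. What remains is a loss factor determined by $p$ and the rate $\kappa$ of the interferer, in nats per sample, and we find it exactly for the worst codebook. For one or two taps it is $e^{2\kappa}$, about 6 dB per bit. For long channels it is $\exp(\sqrt{8\kappa p}+O(\log p))$. A BPSK interferer in white Gaussian noise can already force a loss that is exponential in $\sqrt p$.
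\end{abstract}

\section{Introduction}
\subsection{Related Work}
Krikheli and Leshem \cite{KL} studied the number of samples that least squares needs to reach an $L_\infty$ error $r$ with outage probability $\eps$. One of their aims was to let a designer judge the cost of using least squares where it is suboptimal. Their main example is channel estimation from BPSK training, disturbed by receiver noise and by a second BPSK signal that has passed through an unknown filter. Both disturbances enter their bound through one sub-Gaussian parameter, so the bound is proportional to the interference power. The cost of least squares in this example depends on what the best estimator can do, and that is the question of this paper.

Other finite sample analyses of random design regression \cite{Oli,Mou} and of FIR models \cite{DMR} also scale with the total noise level. For white Gaussian noise this is unavoidable, since least squares is then minimax for the quantiles of the error \cite{EME}. Goldenshluger and Polyak \cite{GP} and Granichin \cite{Gra} showed that a randomized input permits estimation under arbitrary noise that is independent of it. We use randomization in the same way, but their errors again grow with the size of the noise.

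Very strong interference can be decoded and subtracted \cite{Car}. With an arbitrary filter, however, an interferer can be very strong in one band and below the noise elsewhere. Cram\'er--Rao bounds for channel estimation in the presence of unknown symbols were derived in \cite{CS}, and approximated for finite alphabets at low and high SNR in \cite{SKK}. The closest antecedent of our result is Stam's inequality \cite{Stam}, which bounds the Fisher information of a known noise density from below in terms of its entropy; see also \cite{Efr,ALPC}. It predicts the factor $e^{2\kappa}$ for a single tap. It does not supply an estimator when the disturbance has no known law.

\subsection{Contribution}
We first prove a finite sample bound in which the interfering channel appears only through its length. We then find the exact loss relative to interference-free estimation, for the worst codebook of a given rate, and determine its growth with $p$. Finally we show that growth exponential in $\sqrt p$ persists for BPSK symbols and white Gaussian noise. To our knowledge, no earlier bound for this model is uniform in the interference power.

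The estimator is assembled from pairwise tests, following Huber \cite{Hub}, Le Cam \cite{LC} and Birg\'e \cite{Bir}. The new ingredient is the test, which is built from the survival probability of a random walk in the set of possible disturbances. The lower bounds use the Dolph--Chebyshev window \cite{Dol} and G\"unt\"urk's one-bit modulator \cite{Gun,DGK}. The estimator takes exponential time, so the results describe statistical limits.

\section{Problem formulation}
As in \cite{KL}, we observe
\begin{equation}\label{model}
x_n=\sum_{t=0}^{p-1}\theta_{0,t}\,s_{n-t}+v_n,\qquad
v_n=\sum_{i=0}^k h_i\,j_{n-i}+w_n,\qquad 0\le n<N,
\end{equation}
where $s$ is the known training sequence, with $s_n=0$ for $n<0$. The channel $\theta_0\in\R^p$ is to be estimated. The interfering channel $h$, the symbols $j$ and the noise $w$ are unknown. In matrix form $x=A\theta_0+v$ and $v=h*j+w$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive absolute constants that may change between lines. Logarithms are natural, and $\log_+=\max(\log,0)$.

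\begin{defin}
Let $q\in\R^p\setminus\{0\}$, $Q(z)=\sum_t q_tz^t$ and $\kappa>0$.
\begin{enumerate}
\item $\av{F}=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{i\omega})\,d\omega$.
\item $L(q)$ is the $N\times N$ lower triangular Toeplitz matrix whose first column is $q$ followed by zeros. Thus $Aq=L(q)s$ and $\|L(q)\|\le\|q\|_1$.
\item The \emph{water level} $\mu_\kappa(q)$ is the unique $\mu>0$ with $\av{\log_+(|Q|/\mu)}=\kappa$.
\item The \emph{loss factor} is
\begin{equation}\label{Lambda}
\Lambda_p(\kappa)=\sup_{q\ne0}\frac{\|q\|_\infty^2}{\Phi_\kappa(q)^2},
\qquad\text{where}\quad \Phi_\kappa(q)=\av{\min(|Q|,\mu_\kappa(q))}.
\end{equation}
\end{enumerate}
\end{defin}
Theorem \ref{size} below shows that $e^{2\kappa}\le\Lambda_p(\kappa)<\infty$.

\begin{remark}\label{facts}
We use two classical facts.
\begin{itemize}
\item (Avram--Parter \cite{BS}.) If $\sigma_i$ are the singular values of $L(q)$ and $\psi$ is continuous, then $N^{-1}\sum_i\psi(\sigma_i)\to\av{\psi(|Q|)}$.
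\item (Reverse water-filling \cite{Ber}.) Let $v\in\R^N$ be centered Gaussian, with uniformly bounded covariance eigenvalues $S_i$. Suppose that, for some $D>0$, $(2N)^{-1}\sum\log_+(S_i/D)$ has a limit below $\kappa$ and $N^{-1}\sum\min(S_i,D)$ has a limit below $R^2$. Then there are sets of at most $e^{\kappa N}$ points whose distance from $v$ is at most $R\sqrt N$ with probability tending to one.
\end{itemize}
\end{remark}

\section{Main Result}
We make the following assumptions.
\begin{enumerate}[label=\bfseries A\arabic*:]
\item $s_0,\dots,s_{N-1}$ are independent uniform signs.
\item $(j_{-k},\dots,j_{N-1})$ belongs to a codebook $\mathcal C\subset\R^{N+k}$ with $|\mathcal C|\le e^{\kappa(N+k)}$. The vector $h\in\R^{k+1}$ is arbitrary.
\item $\|w\|^2\le NR^2$ and $\|\theta_0\|_\infty\le B$.
\item $(h,j,w)$ is deterministic, or random and independent of $s$.
\end{enumerate}
The receiver knows $p,k,\mathcal C,R,B$ and may randomize. Uncoded BPSK is the case $\kappa=\log2$. Noise that is a sub-Gaussian martingale difference sequence with parameter $R_0$ satisfies A3 with $R^2=(1+u)R_0^2$, except with probability $e^{-N(u-\log(1+u))/2}$, by the Chernoff bound. We assume no martingale property of $h*j$, which is in general correlated.

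The minimax outage probability for the worst codebook is
\[
\eps^*(N,r)=\sup_{\mathcal C}\ \inf_{\hat\theta}\ \sup_{\theta_0,h,j,w}P\big(\|\hat\theta-\theta_0\|_\infty>r\big).
\]

\begin{thm}[Main Theorem]\label{main}
Assume A1--A4.

(i) Let $r>0$, $0<\eps<1$ and $0<\delta\le1$. Put $\Gamma=\Lambda_p(\kappa+\delta)/\delta^2$ and $\ell=\log(2N(1+B/R))$. There is an estimator with $P(\|\hat\theta-\theta_0\|_\infty>r)<\eps$ for all $\theta_0,h,j,w$, provided that
\begin{align}
N&\ge C\,\Gamma\,\frac{R^2}{r^2}\Big(p\log(2p\Gamma)+\log\frac1\eps\Big),\label{N1}\\
N&\ge C\,\frac{e^{2\kappa}}{\delta^3}\Big((p+k)\ell+\log\frac1\eps\Big).\label{N2}
\end{align}

(ii) Fix $p$ and $\kappa,R,B>0$, and let $k=o(N/\log N)$. Then
\begin{equation}\label{exact}
\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \frac1{t^2}\log\eps^*\Big(N,\frac{tR}{\sqrt N}\Big)=-\frac1{2\Lambda_p(\kappa)},
\end{equation}
and the same holds with $\liminf$ in place of $\limsup$.
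\end{thm}

\subsection{Discussion}
Neither \eqref{N1} nor \eqref{N2} involves the size of $h$ or of the codewords. Part (ii) says that, as first $r$ and then $\eps$ tend to zero, the required number of samples is
\[
N\sim 2\Lambda_p(\kappa)\,\frac{R^2}{r^2}\log\frac1\eps .
\]
Least squares in white Gaussian noise of variance $R^2$, with no interferer, obeys this formula with $1$ in place of $\Lambda_p(\kappa)$.

For example, take one tap and a BPSK interferer. Even for $k=0$ and $w=0$, the least squares error is $h_0$ times an average of $N$ random signs, so it needs about $2h_0^2r^{-2}\log(1/\eps)$ samples. By the theorem about $8R^2r^{-2}\log(1/\eps)$ samples suffice, for every $h$.

Formula \eqref{Lambda} has the following meaning. To hide a channel difference $q$, the interferer must imitate noise at the frequencies where $|Q|$ is large. Reducing the visible amplitude by a factor $e^{-\rho}$ at a frequency costs $\rho$ nats there. The best use of $\kappa$ nats is to clip $|Q|$ at the level $\mu_\kappa(q)$, and $\Phi_\kappa(q)$ is what remains visible.

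\subsection{Proof Outline}
The residual at the true channel lies in the set $K$ of possible disturbances and is independent of $s$. The residual at a wrong channel differs from it by $L(q)s$, which is one step of a random walk. Both residuals may lie in $K$. We prefer the one from which a fresh copy of the walk would survive longer in $K$. The error of this test is controlled by the survival rate of the walk, for every disturbance. Locally $K$ is covered by about $e^{\kappa N}$ balls of radius about $R\sqrt N$, whatever the interference power. A counting argument then gives (i). A lower bound on the Dirichlet eigenvalue of a union of balls gives the constant in (ii).

\subsection{Proof of the main theorem}
Let $K(\rho)$ be the set of points within distance $\rho\sqrt N$ of $\{h*j:h\in\R^{k+1},j\in\mathcal C\}$. The latter set is a union of $|\mathcal C|$ subspaces of dimension at most $k+1$, so $K(\rho)=\rho K(1)$. Projecting on each subspace and taking a $\zeta\sqrt N$-net shows that the part of $K(\rho)$ in any ball of radius $D\sqrt N$ is covered by at most
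\begin{equation}\label{cover}
e^{\kappa(N+k)}(1+2D/\zeta)^{k+1}\quad\text{balls of radius }(\rho+\zeta)\sqrt N .
\end{equation}
Fix $0<\eta\le1/2$, and put $\bar R=(1+2\eta)R$ and $K=K(\bar R)$. Let $S_u$ be a random walk in $\R^N$ with $S_0=0$ and steps distributed as $s$. Define
\[
P_m(q)=\sup_y P\big(y+L(q)S_u\in K\text{ for }0\le u\le m\big),\qquad
\lambda(q)=\inf_{m\ge1}P_m(q)^{1/m}.
\]
We need three lemmas.

\begin{lemma}\label{test}
For every $\lambda>\lambda(q)$ there is a Borel function $g$ such that $P\big(g(y\pm L(q)s)\ge g(y)\big)\le\lambda$ for all $y\in K$ and for either sign.
\end{lemma}
\begin{proof}
Choose $m$ with $P_m(q)\le\lambda^m$. Let $\mathsf Tf(y)=1_K(y)Ef(y+L(q)s)$, so that $\mathsf T^m1_K\le\lambda^m1_K$. Put $g=\sum_{u=0}^{m-1}\lambda^{-u}\mathsf T^u1_K$. Then $g\ge1_K$ and
\[
\mathsf Tg=\lambda\big(g-1_K+\lambda^{-m}\mathsf T^m1_K\big)\le\lambda g .
\]
Markov's inequality and the symmetry of $s$ give the claim.
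\end{proof}

\begin{lemma}\label{crude}
If $N\ge C\delta^{-1}(1+\kappa)(p+k)\ell$ and $0<\|q\|_\infty\le2B$, then
\[
\lambda(q)\le2\exp\Big(-\frac{cN\|q\|_\infty^2}{\Gamma R^2}\Big)+2\exp\big(-cN\delta^3e^{-2\kappa}\big).
\]
\end{lemma}

\begin{lemma}\label{sharp}
In the setting of part (ii), every fixed $q\ne0$ satisfies
\[
\limsup_{N\to\infty}\lambda(q/\sqrt N)\le\exp\big(-\Phi_\kappa(q)^2/(8\bar R^2)\big).
\]
\end{lemma}
Lemmas \ref{crude} and \ref{sharp} are proved in Appendices A and B.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The estimator.} Let $\Delta=\eta R/(p\sqrt N)$ and suppose that $\Delta\le r/2$. Let $\Theta=\Delta\Z^p\cap[-B,B]^p$. For each pair $\pm q$ of nonzero differences of points of $\Theta$, take $g_q=g_{-q}$ from Lemma \ref{test} with $\lambda=\lambda(q)+e^{-N}/|\Theta|$. Draw an independent $z\sim\mathcal N(0,\eta^2R^2I)$ and form the residuals $y_\theta=x+z-A\theta$. Call $\theta\in\Theta$ a \emph{winner} if
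\[
g_{\theta-\theta'}(y_\theta)>g_{\theta-\theta'}(y_{\theta'})\quad\text{for all }\theta'\in\Theta\text{ with }\|\theta-\theta'\|_\infty>2(r-\Delta).
\]
Any two winners are within $2(r-\Delta)$ of each other in every coordinate. Let $\hat\theta$ be the coordinatewise midrange of the winners, or $0$ if there are none. Then $\hat\theta$ is within $r-\Delta$ of every winner.

By A4 we may condition on $v$. Choose $\theta_*\in\Theta$ with $\|\theta_*-\theta_0\|_\infty\le\Delta$. The error is at most $r$ whenever $\theta_*$ is a winner.

Suppose first that the data were generated by $\theta_*$. Then $y_{\theta_*}=v+z$ is independent of $s$. It lies in $K$ unless $\|z\|>2\eta R\sqrt N$, which has probability at most $e^{-N/2}$. Also $y_{\theta'}=y_{\theta_*}+L(\theta_*-\theta')s$. By Lemma \ref{test}, $\theta_*$ fails to win with probability at most
\begin{equation}\label{Pstar}
P_*=2e^{-N/2}+\sum_{q\in\Delta\Z^p,\ 2(r-\Delta)<\|q\|_\infty\le2B}\lambda(q).
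\end{equation}
Given $s$, the laws of $x+z$ under $\theta_0$ and $\theta_*$ are Gaussian with covariance $\eta^2R^2I$. Their means differ by at most $p\Delta\sqrt N=\eta R$. Their likelihood ratio therefore has $L^{1/\eta}$ norm at most $e^{1/(2\eta)}$, and H\"older's inequality gives
\begin{equation}\label{holder}
P\big(\|\hat\theta-\theta_0\|_\infty>r\big)\le e^{1/(2\eta)}P_*^{1-\eta}.
\end{equation}

\emph{Part (i).} Take $\eta=1/2$. Condition \eqref{N1} implies $\Delta\le r/2$, and \eqref{N2} implies the hypothesis of Lemma \ref{crude}. The sum in \eqref{Pstar} has at most $(1+4B/\Delta)^p\le e^{Cp\ell}$ terms. Each $q$ in it satisfies $\|q\|_\infty^2\ge r^2/2+\|q\|^2/(2p)$. Summing the resulting Gaussian series coordinate by coordinate gives
\[
P_*\le2e^{-N/2}+2(Cp^3\Gamma)^{p/2}\exp\Big(-\frac{cNr^2}{\Gamma R^2}\Big)+2\exp\big(Cp\ell-cN\delta^3e^{-2\kappa}\big).
\]
This is less than $\eps^2/e^2$ when the constant in \eqref{N1} and \eqref{N2} is large enough. Now apply \eqref{holder}.

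\emph{Part (ii), upper bound.} Let $r=tR/\sqrt N$ with $t\ge2$. The lattice $\mathcal G=\sqrt N\Delta\Z^p$ does not depend on $N$. Apply Lemma \ref{crude} with $\delta=1$. Its second term contributes $o(1)$ to \eqref{Pstar}, which has polynomially many terms. Its first term is a summable majorant on $\mathcal G$. Dominated convergence and Lemma \ref{sharp} give, along any sequence of codebooks,
\[
\limsup_{N\to\infty}P_*\le\sum_{q\in\mathcal G,\ \|q\|_\infty>2(t-1)R}\exp\Big(-\frac{\|q\|_\infty^2}{8\Lambda_p(\kappa)\bar R^2}\Big)
=\exp\Big(-\frac{t^2+o(t^2)}{2\Lambda_p(\kappa)(1+2\eta)^2}\Big).
\]
Use \eqref{holder}, let $t\to\infty$, and then let $\eta\to0$.

\emph{Part (ii), lower bound.} Fix $q$ with $\|q\|_\infty=1$, and $0<\zeta<\min(1,\kappa)$. After dividing $Q$ by a power of $z$ we may assume that $L=L(q)$ is invertible. Write $\mu=\mu_{\kappa-\zeta}(q)$, $\Phi=\Phi_{\kappa-\zeta}(q)$ and $\alpha=(1-\zeta)R^2/\Phi$. Let $v\sim\mathcal N(0,\Sigma)$ be independent of $s$, where $\Sigma$ has the left singular vectors of $L$ as eigenvectors, with eigenvalues
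\[
S_i=\alpha\sigma_i\max(1,\sigma_i/\mu).
\]
For $D=\alpha\mu$ we have $\frac12\log_+(S_i/D)=\log_+(\sigma_i/\mu)$ and $\min(S_i,D)=\alpha\min(\sigma_i,\mu)$. Their averages tend to $\kappa-\zeta$ and $(1-\zeta)R^2$. By Remark \ref{facts} there is a codebook for which, with probability $1-o(1)$, $v$ satisfies A2 and A3 with $h=(1,0,\dots,0)$.

An estimate with error at most $r$ distinguishes the two channels $\pm(1+\zeta)rq$. Given $s$, the Bayes error of that test is $\Psi((1+\zeta)r\|\Sigma^{-1/2}Ls\|)$, where $\Psi$ is the standard Gaussian tail. Moreover
\[
E\|\Sigma^{-1/2}Ls\|^2=\alpha^{-1}\sum_i\min(\sigma_i,\mu)=N(\Phi/\alpha+o(1)).
\]
Since $u\mapsto\Psi(\sqrt u)$ is convex, Jensen's inequality gives
\[
\liminf_{N\to\infty}\eps^*(N,tR/\sqrt N)\ge\Psi\big((1+\zeta)(1-\zeta)^{-1/2}\,t\,\Phi\big).
\]
Let $t\to\infty$ and then $\zeta\to0$, using the continuity of $\Phi_\kappa(q)$ in $\kappa$. Optimizing over $q$ proves \eqref{exact}.
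\end{proof}

\subsection{The size of the loss factor}
\begin{thm}\label{size}
We have $\Lambda_1(\kappa)=\Lambda_2(\kappa)=e^{2\kappa}$, and for all $p$
\[
e^{2\kappa}\le\Lambda_p(\kappa)\le\exp\sqrt{8\kappa(p+2\kappa)} .
\]
For fixed $\kappa$ and $p\to\infty$, $\log\Lambda_p(\kappa)\ge\sqrt{8\kappa p}-2\log p-O(1)$.
\end{thm}
\begin{proof}
Constant polynomials give $\Lambda_p\ge e^{2\kappa}$. By Jensen's inequality, $\Phi_\kappa(q)\ge\exp(\av{\log|Q|}-\kappa)$. For $p\le2$ we have $\exp\av{\log|Q|}=\|q\|_\infty$, which proves the first claim.

For the upper bound let $n=p-1$ and scale $q$ so that $\mu_\kappa(q)=1$. Fix a real $\omega_0$. The function
\[
u(\omega)=\log_+\big|e^{-in\omega/2}Q(e^{i(\omega+\omega_0)})\big|
\]
is subharmonic on $\mathbb C$, and $u(\omega)-\frac n2|\operatorname{Im}\omega|$ is bounded above. For $a>0$, slit the plane along the real rays $|x|\ge a$. In the slit plane $\operatorname{Re}\sqrt{a^2-\omega^2}$ is harmonic, is at least $|\operatorname{Im}\omega|$, and vanishes on the slits. This is seen by putting $\omega=a\sin\xi$ with $|\operatorname{Re}\xi|<\pi/2$. Harmonic measure at $0$ is the image under $x\mapsto1/x$ of the arcsine law on $[-1/a,1/a]$. The maximum principle for $u-\frac n2\operatorname{Re}\sqrt{a^2-\omega^2}$ gives
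\[
u(0)\le\frac{na}2+\int_{|x|>a}\frac{a\,u(x)\,dx}{\pi|x|\sqrt{x^2-a^2}} .
\]
Average over $a$ uniform in $(0,b)$. The kernel becomes
\[
\frac1{\pi b}\Big(1-\sqrt{(1-b^2/x^2)_+}\Big)\le\frac1{\pi b}\min(1,b^2/x^2).
\]
On the real line $u$ is nonnegative and $2\pi$-periodic, with integral $2\pi\kappa$ over a period. For $|x|\le\pi$ we have $\sum_{l\ne0}(x+2\pi l)^{-2}\le1/4$. Hence
\[
u(0)\le\frac{nb}4+\frac{2\kappa}b\Big(1+\frac{b^2}4\Big).
\]
The best $b$ gives $u(0)\le U:=\sqrt{2\kappa(n+2\kappa)}$. So $|Q|\le e^U$ on the circle, and $\Phi_\kappa(q)\ge e^{-U}\av{|Q|}\ge e^{-U}\|q\|_\infty$.

For the lower bound use the Dolph--Chebyshev polynomial of degree $n$,
\begin{equation}\label{dolph}
D_{n,a}(e^{i\omega})=e^{in\omega/2}\,T_n\Big(\frac{\cos(\omega/2)}{\cos(a/2)}\Big),\qquad0<a<\pi,
\end{equation}
where $T_n$ is the Chebyshev polynomial. Its coefficients are real and its modulus is at most $1$ for $a\le|\omega|\le\pi$. Its maximum modulus on the circle is $D_{n,a}(1)\ge\frac12e^{na/2}$, because $\sec y\ge\cosh y$ on $[0,\pi/2)$. For $y\ge1$ we have $\log T_n(y)\le n\sqrt{y^2-1}$. Together with $\cos^2\frac\omega2-\cos^2\frac a2\le(a^2-\omega^2)/4$ for $|\omega|\le a$, this gives
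\[
\av{\log_+|D_{n,a}|}\le\frac{na^2}{8\cos(a/2)} .
\]
Choose $a$ so that the right side equals $\kappa$. Then $na=\sqrt{8\kappa p}+O(1)$. The coefficient vector $q$ has $\Phi_\kappa(q)\le\mu_\kappa(q)\le1$ and $\|q\|_\infty\ge e^{na/2}/(2p)$, as required.
\end{proof}

\section{BPSK interference in white Gaussian noise}
For a BPSK interferer, Theorems \ref{main} and \ref{size} bound the loss by $Ce^{2.36\sqrt p}$. With $\delta=p^{-1/2}$ the finite sample factor $\Gamma$ obeys a bound of the same form. The lower bound in Theorem \ref{main} used a special codebook, and noise that depends on the codeword. Neither is needed for growth exponential in $\sqrt p$.

\begin{thm}\label{bpsk}
Assume A1 and let $\nu=\min(p,k+1)\ge12$. Let $w$ be independent white Gaussian noise of variance $R^2/2$, so that $\|w\|^2\le NR^2$ with probability tending to one. There are a channel $h$, a random sequence $j$ of signs independent of $(s,w)$, and $r_0=r_0(\nu,R,B)>0$ with the following property. For all $N$ and $r\le r_0$, every estimator, even one that knows $h$ and the law of $j$, satisfies
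\[
\sup_{\|\theta_0\|_\infty\le B}P\big(\|\hat\theta-\theta_0\|_\infty>r\big)\ge\frac18\exp\Big(-Ce^{-\sqrt\nu/4}\,\frac{Nr^2}{R^2}\Big).
\]
\end{thm}
Thus for $k\ge p-1$ the loss due to BPSK interference lies between $ce^{\sqrt p/4}$ and $Ce^{2.36\sqrt p}$. The proof uses the following lemma, which is proved in Appendix C.

\begin{lemma}\label{fisher}
Let $G\sim\mathcal N(0,\Sigma)$, and let $\xi$ be a square integrable vector that may depend on $G$. Let $Z\sim\mathcal N(0,2I)$ be independent of both, and let $f$ be the density of $V=G+\xi+Z$. For every matrix $L$ with $\|L\|\le1$,
\[
\big(E\|L^T\nabla\log f(V)\|^2\big)^{1/2}\le\big(\operatorname{tr}L^T(\Sigma+2I)^{-1}L\big)^{1/2}+\tfrac32\big(E\|\xi\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{bpsk}]
Scale so that the noise variance is $4$. Put $d=\lfloor\sqrt{\nu/12}\rfloor$ and $a=1/(6d)$.

\emph{Two filters.} Following \cite{Gun}, define for $0\le i<d$
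\[
n_i=1+6i^2,\qquad c_i=\prod_{l\ne i}\frac{n_l}{n_l-n_i},\qquad F(z)=1-\sum_ic_iz^{n_i}.
\]
With $y=\pi/\sqrt6$ we have $c_0=\prod_{l=1}^{d-1}(1+1/(6l^2))\le(\sinh y)/y$. For $i\ge1$,
\[
\prod_{l\ne i}|l^2-i^2|=\tfrac12(d-1-i)!\,(d-1+i)!\ge\tfrac12(d-1)!^2,
\]
so $|c_i|\le2c_0/n_i$. Hence $\sum|c_i|\le c_0\,y\coth y\le\cosh y<1.95$.

The value $F(e^{i\omega})$ is the error at $t=0$ of the polynomial that interpolates $t\mapsto e^{i\omega t}$ at the nodes $n_i$. For $|\omega|\le a$ the divided difference formula gives
\[
|F(e^{i\omega})|\le\frac{a^d}{d!}\prod_in_i\le\frac{d!}{d^d}\le e\sqrt d\,e^{-d}.
\]
Let $q$ be the coefficient vector of $Q=D_{\nu-1,a}/D_{\nu-1,a}(1)$, with $D_{\nu-1,a}$ as in \eqref{dolph}. Then $|Q|\le1$ on the circle and $\|q\|_\infty\ge1/\nu$. For $a\le|\omega|\le\pi$ we have $|Q|\le2e^{1-d}$ and $|F|\le3$. So on the whole circle
\begin{equation}\label{QF}
|QF|\le\gamma:=6e\sqrt d\,e^{-d}.
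\end{equation}

\emph{One block.} Fix an integer $N_0\ge\max(\nu,9\nu/\gamma^2)$. Let $g_0,\dots,g_{N_0-1}$ be independent $\mathcal N(0,\tau^2)$ variables with $\tau=1/(40\sqrt d)$. Let $\bar g_l$ be $g_l$ clipped to $[-1/20,1/20]$, so that $E(g_l-\bar g_l)^2\le\tau^2e^{-2d}\le\gamma^2$. With $e_l=0$ for $l<0$ and $\operatorname{sign}0=1$, define
\[
u_l=\bar g_l-\sum_ic_ie_{l-n_i},\qquad j_l=\operatorname{sign}u_l,\qquad e_l=j_l-u_l .
\]
By induction $|u_l|\le2$ and $|e_l|\le1$. The vector $j-\bar g$ is the convolution $F*e$ with at most $\nu$ final entries deleted, each of size at most $3$. Let $L$ be the full $(N_0+\nu-1)\times N_0$ convolution matrix of $q$, which has norm at most $1$. By \eqref{QF},
\[
\|L(j-\bar g)\|\le\gamma\sqrt{N_0}+3\sqrt\nu,\qquad\text{so}\qquad E\|L(j-g)\|^2\le9\gamma^2N_0 .
\]
Take $h=\beta q$ with $\beta=(\tau\gamma)^{-1/2}$. Apply Lemma \ref{fisher} to $V=\beta Lj+Z$, with $G=\beta Lg$ and $\xi=\beta L(j-g)$. The trace is at most $N_0/(\beta\tau)^2$. Therefore
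\[
J:=E\|L^T\nabla\log f(V)\|^2\le CN_0\gamma/\tau\le CN_0\,d\,e^{-d}.
\]
Let $s$ be a block of $N_0$ training symbols and $t=3r/\|q\|_\infty\le3\nu r$. The Hellinger affinity between the laws of $(s,V)$ and $(s,V+tLs)$ is
\[
1-\tfrac12E_s\big\|\sqrt{f(\cdot-tLs)}-\sqrt f\big\|_{L^2}^2\ge1-\tfrac12t^2E_s\big\|(Ls)^T\nabla\sqrt f\big\|_{L^2}^2=1-t^2J/8 .
\]

\emph{Many blocks.} Take $\lceil N/N_0\rceil$ independent blocks and add their outputs at offsets $0,N_0,2N_0,\dots$. Each sample is covered by at most two blocks, so independent noise can be added to make its noise variance $4$. Add the known contribution of $j_l=1$ for $l<0$, and keep the first $N$ samples. This produces \eqref{model} with $\theta_0=0$ or $\theta_0=tq$, by the same operation in both cases. The affinity $\mathcal A$ of these two models is thus at least $(1-t^2J/8)^{N/N_0+1}$.

The two channels are at distance $3r$, so by Le Cam's two point bound one of the outage probabilities is at least $\mathcal A^2/4$. Choose $r_0\le B/3$ so that $t^2J/8\le1/10$. Then $\mathcal A^2/4\ge\frac18\exp(-C\nu^3e^{-d}Nr^2)$. Finally $\nu^3e^{-d}\le Ce^{-\sqrt\nu/4}$, since $1/\sqrt{12}>1/4$.
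\end{proof}

\section{Concluding remarks}
In the channel estimation problem of \cite{KL}, the cost of using least squares is unbounded. Its sample size grows with the interference power, whereas the optimal sample size is limited by the rate of the interferer. For the worst codebook the optimal loss is exactly $\Lambda_p(\kappa)$.

Three questions remain open. For the BPSK alphabet we have determined the order of the logarithm of the loss when $k\ge p-1$, but not its constant. Our upper bounds cover independent symbols, but the symbols in Theorem \ref{bpsk} are dependent, and we do not know whether independent ones can do as much harm. It is also unknown whether a polynomial time estimator can satisfy a bound like Theorem \ref{main}(i).

\appendices
\section{Proof of Lemma \ref{crude}}
We first record that a sum $X$ of $m$ independent uniform signs satisfies
\begin{equation}\label{binom}
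P(X=z)\le\sqrt{\frac2{\pi m}}\exp\Big(-\frac{z^2}{2m}-\frac{z^4}{24m^3}+\frac Cm\Big).
\end{equation}
Put $y=z/m$. The Cram\'er function of a sign satisfies $I(y)\ge y^2/2+y^4/12$. If $y^2\le1/2$, Stirling's bounds give $P(X=z)\le\sqrt{2/(\pi m(1-y^2))}\,e^{-mI(y)}$, and we use $(1-y^2)^{-1/2}\le e^{y^2}$ and $y^2-my^4/24\le6/m$. If $y^2>1/2$, we use $P(X=z)\le e^{-mI(y)}$ and $e^{-m/96}\le\sqrt{2/(\pi m)}\,e^{C/m}$.

Scale so that $\bar R=1$, which gives $1/2\le R\le1$. Write $L=L(q)$ and $a=\delta/16$. For a large absolute constant $C_1$, let
\[
m=\Big\lceil\max\Big\{\frac{C_1e^{2\kappa}}{\delta^2},\ \frac{\Lambda_p(\kappa+\delta)}{a\|q\|_\infty^2}\Big\}\Big\rceil .
\]
It suffices to show that $\lambda(q)\le2e^{-\delta N/(2m)}$. This is trivial if $m>N$, so assume $m\le N$.

We have $\|LS_m\|\le m\|q\|_1\sqrt N$. By \eqref{cover} with $\zeta=1$, the part of $K$ that the walk can reach is covered by $M\le\exp(\kappa(N+k)+C(k+1)\ell)$ balls of radius $2\sqrt N$. Hence
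\begin{equation}\label{count}
P_m(q)\le Me^{2aN}\sup_yE\exp\big(-\tfrac a2\|y+LS_m\|^2\big).
\end{equation}
Condition on the last $p$ coordinates of $S_m$. Let $L'$ consist of the first $N'=N-p$ columns of $L$. Each of them contains all of $q$, so $H=I/m+aL'^TL'$ is the Toeplitz matrix with symbol $1/m+a|Q|^2$. By \eqref{binom} and completion of the square, the conditional expectation is at most
\begin{equation}\label{theta}
\Big(e^{C/m}\sqrt{\frac2{\pi m}}\Big)^{N'}\sum_{z\in(m+2\Z)^{N'}}\exp\big(-\tfrac12(z-z_*)^TH(z-z_*)\big)
\end{equation}
for some $z_*$.

Write $H=U^T\operatorname{diag}(d_l)U$ with $U$ unit upper triangular. The pivot $d_l$ is the minimum of $\av{|F|^2(1/m+a|Q|^2)}$ over monic polynomials $F$ of degree $l-1$. These satisfy $\av{\log|F|}\ge0$. Also $am\,\mu_{\kappa+\delta}(q)^2\ge am\,\Phi_{\kappa+\delta}(q)^2\ge1$. Jensen's inequality therefore gives
\[
md_l\ge\exp\av{\log(1+am|Q|^2)}\ge e^{2(\kappa+\delta)} .
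\]
Sum in \eqref{theta} over $z_1$, then over $z_2$, and so on. At each step use
$\sum_{z\in t+2\Z}e^{-d_lz^2/2}\le1+\sqrt{\pi/(2d_l)}$, which holds for every $t$. For $C_1$ large this bounds \eqref{theta} by
\[
\big(e^{C/m}(m^{-1/2}+e^{-\kappa-\delta})\big)^{N'}\le e^{-(\kappa+3\delta/4)N'} .
\]
Substituting in \eqref{count} and using the hypothesis on $N$, we get
\[
\log P_m(q)\le-\tfrac58\delta N+(1+\kappa)(p+k)+C(k+1)\ell\le-\tfrac12\delta N .
\]
This proves the lemma.\hfill$\square$

\section{Proof of Lemma \ref{sharp}}
Scale so that $\bar R=1$. Write $\mu=\mu_\kappa(q)$, $\Phi=\Phi_\kappa(q)$ and
\[
\psi(\sigma)=\min_{I\ge0}\,(\sigma e^{-I}+\mu I)=\min(\sigma,\mu)+\mu\log_+(\sigma/\mu).
\]
The function $\psi$ is Lipschitz, and $\av{\psi(|Q|)}=\Phi+\mu\kappa$.

\emph{Step 1: an eigenvalue bound.} Let $O\subset\R^N$ be a union of $M$ open balls of radius $\rho$, and let $\tilde L$ be a square matrix with singular values $\sigma_i$. We claim that every $f\in C_c^\infty(O)$ with $\int f^2=1$ satisfies
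\begin{equation}\label{FK}
2\rho\Big(\int\|\tilde L^T\nabla f\|^2\Big)^{1/2}\ge\sum_i\psi(\sigma_i)-\mu\log M .
\end{equation}
Rotate so that $\tilde L\tilde L^T$ is diagonal. Let $Y$ have density $f^2$, and let $X$ be the center of the first ball that contains $Y$. Put
\[
J_i=4\int(\partial_if)^2,\qquad D_i=E(Y_i-X_i)^2,\qquad I_i=I(X;Y_i\mid Y_1,\dots,Y_{i-1}).
\]
Then $\sum D_i\le\rho^2$, and $\sum I_i\le\log M$ by the chain rule for mutual information.

Stam's inequality \cite{Stam} states that a density on $\R$ with Fisher information $J$ has differential entropy $\mathsf h\ge\frac12\log(2\pi e/J)$. Apply it to the law of $Y_i$ given all other coordinates, whose mean Fisher information is $J_i$. With Jensen's inequality this gives the first step in
\[
\tfrac12\log\frac{2\pi e}{J_i}\le\mathsf h(Y_i\mid Y_{\ne i})\le\mathsf h(Y_i\mid Y_{<i})
\le I_i+\mathsf h(Y_i-X_i)\le I_i+\tfrac12\log(2\pi eD_i).
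\]
Thus $\sqrt{D_iJ_i}\ge e^{-I_i}$. By Cauchy--Schwarz,
\[
\rho\Big(\sum_i\sigma_i^2J_i\Big)^{1/2}\ge\sum_i\sigma_ie^{-I_i}\ge\sum_i\big(\psi(\sigma_i)-\mu I_i\big),
\]
which proves \eqref{FK}.

\emph{Step 2: passing to Brownian motion.} Fix $0<\zeta<1$, $T\ge1$, and an integer $b$ to be chosen. Put $n=\lfloor TN/b\rfloor$, $\tau=n/N$, $m=bn$ and $L=L(q)$. The walk is $y+LS_u/\sqrt N$. Observe it only at the times $0,n,\dots,bn$.

Add an independent uniform variable on $[-1,1]$ to every coordinate of each of the $b$ increments of $S$. This moves the observed points by at most $b\|q\|_1=O(1)$. By \eqref{binom}, the density of each smoothed coordinate is at most the $\mathcal N(0,n)$ density times
\[
\sup_z\exp\Big(\frac{2|z|+1}{2n}-\frac{z^4}{24n^3}+\frac Cn\Big)\le e^{Cn^{-1/3}} .
\]
There are $bN$ such coordinates. So, with $W$ a standard Brownian motion in $\R^N$,
\begin{equation}\label{BM}
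P_m(q/\sqrt N)\le e^{o(N)}\sup_yP\big(y+LW(i\tau)\in K(1+\zeta)\text{ for }0\le i\le b\big).
\end{equation}
Let $\Omega$ be the event that $\|W(t)-W(i\tau)\|\le\zeta\sqrt N/(1+\|q\|_1)$ for all $i<b$ and $i\tau\le t\le(i+1)\tau$. Doob's inequality for $\exp(\|W(t)\|^2/(4\tau))$ gives
\[
P(\Omega^c)\le b\,2^{N/2}\exp\Big(-\frac{b\zeta^2N}{4T(1+\|q\|_1)^2}\Big)\le b\,e^{-T\Phi^2N}
\]
once $b$ is large, independently of $N$.

\emph{Step 3: survival of the Brownian motion.} Choose an invertible $\tilde L$ with $\|\tilde L-L\|\le1/N$. Suppose that $\Omega$ and the event in \eqref{BM} both occur. For large $N$, the path $y+\tilde LW(t)$, $t\le b\tau$, then stays in $K(1+3\zeta)$ and within distance $b\sqrt N$ of $y$. By \eqref{cover}, this region is covered by $M\le e^{\kappa N+o(N)}$ balls of radius $(1+4\zeta)\sqrt N$. Let $O$ be the union of the concentric open balls of radius $(1+6\zeta)\sqrt N$. The same path, started at any point of the ball $O'$ of radius $\zeta\sqrt N$ around $y$, stays in $O$.

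The semigroup of $\tilde LW$ killed on leaving $O$ has norm $e^{-tE_0}$ on $L^2(O)$ \cite{CZ}. Here $E_0$ is the infimum of $\frac12\int\|\tilde L^T\nabla f\|^2$ over the functions $f$ of Step 1. By \eqref{FK} and the Avram--Parter theorem,
\[
E_0\ge\frac{N(\Phi^2-o(1))}{8(1+6\zeta)^2}.
\]
Average the survival probability over starting points in $O'$ and apply Cauchy--Schwarz. The probability that both events occur is at most
\[
e^{-b\tau E_0}\Big(\frac{\operatorname{vol}O}{\operatorname{vol}O'}\Big)^{1/2}\le e^{-b\tau E_0}M^{1/2}(7/\zeta)^{N/2}.
\]
Add the bound on $P(\Omega^c)$ and use $m=b\tau N=TN+O(1)$. This gives
\[
\limsup_{N\to\infty}\log\lambda(q/\sqrt N)\le-\frac{\Phi^2}{8(1+6\zeta)^2}+\frac{\kappa+\log(7/\zeta)}{2T}.
\]
Let $T\to\infty$ and then $\zeta\to0$.\hfill$\square$

\section{Proof of Lemma \ref{fisher}}
Write $Z=Z_1+Z_2$ with independent standard Gaussian vectors. Differentiating the convolution with the density of $Z_1$ gives $\nabla\log f(V)=-E[Z_1\mid V]$. Let $\tilde V=G+Z$ and $H=(\Sigma+2I)^{-1}$.

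Given $(G,\xi,Z_1)$, the vectors $V$ and $\tilde V$ are Gaussian with covariance $I$, and their means differ by $\xi$. By data processing, the Kullback--Leibler divergence of the law of $(Z_1,V)$ from that of $(Z_1,\tilde V)$ is at most $\frac12E\|\xi\|^2$.

The law of $Z_1$ given $\tilde V=y$ is Gaussian, with mean $Hy$ and covariance $I-H\preceq I$. The divergence of any law from such a Gaussian is at least half the squared distance between their means. The chain rule for divergence therefore gives
\[
E\big\|E[Z_1\mid V]-HV\big\|^2\le E\|\xi\|^2 .
\]
Finally $HV=H\tilde V+H\xi$, where $\|H\|\le1/2$ and $E\|L^TH\tilde V\|^2=\operatorname{tr}L^THL$. The triangle inequality in $L^2$ completes the proof.\hfill$\square$

\end{document}
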